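# A Short Runtime Analysis of the (μ+1) ES for the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jägersküpper and Witt showed that the (μ+1) evolution strategy with the 1/5-rule takes Θ(μn) steps to halve its distance from the optimum of the n-dimensional SPHERE function, and that its population soon concentrates at almost a single distance. We give a simpler, self-contained proof of both their lower and their upper bound. The main tool is a sum of nonnegative weights over the population, which selection can only decrease. With the Newton potential as the weight, the lower bound takes a few lines. Other weights control the mutation strengths and lead to the upper bound. All failure probabilities are $e^{-\Omega(n)}$.

## 1 Introduction

Runtime analysis of evolution strategies (ES) has mostly dealt with a single parent. Jägersküpper [7] analyzed the (1+1) ES with the 1/5-rule on SPHERE and later gave general lower bounds for isotropic sampling [8]. Akimoto, Auger, and Glasmachers [1] treated a variant of the (1+1) ES by drift analysis. A population is harder to handle, because a mutant may survive although it is worse than its parent, and individuals with different mutation strengths compete.

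For the (μ+1) ES, Jägersküpper and Witt [9, Theorems 2 and 3] obtained the tight bound Θ(μn), and we know of no other proof of it. Their lower bound combines Witt's estimate for the depth of family trees [13], a comparison with an exponentially growing auxiliary population, and an estimate for spherical caps. Their upper bound follows family trees through four regions of the search space and imports the analysis of the (1+1) ES.

The proof given here needs none of these ingredients. We assign weights to individuals and bound the expected growth of the total weight in one step. This device is known. It underlies the additive martingales of branching random walks [3], and it was used for evolutionary algorithms by Neumann, Oliveto, and Witt [12] and by Doerr [4]. Closest to our setting, Lengler and Ravi [10] apply it to the (μ+1) ES in a translation-invariant model without adaptation. Our contribution is the choice of weights, together with a comparison of two speeds which shows that the 1/5-rule works under selection. From [9] we keep the idea of bounding the diversity by combining a takeover time with the lower bound.

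Section 2 defines the algorithm, and Section 3 proves three short lemmas. Sections 4 and 5 contain the lower and the upper bound. Section 6 comments on the method.

## 2 Fitness Landscape and Algorithm

Let $\mathrm{SPHERE}(x)=|x|^2$, where $|\cdot|$ is the Euclidean norm on $\mathbb R^n$. An individual $X=(x,\sigma,g,b)$ consists of a search point, a mutation strength, and two counters that are initially zero. The (μ+1) ES of [9] minimizes $f:\mathbb R^n\to\mathbb R$ by applying the following step repeatedly to a population of μ individuals.

1. Pick $X=(x,\sigma,g,b)$ uniformly from the population.
2. Sample $y=x+\sigma m$, where $m$ is a standard normal vector.
3. If $f(y)\le f(x)$, the mutation is *good* and $g$ is incremented. Otherwise it is *bad* and $b$ is incremented.
4. If now $g+b=n$, halve σ if $g<n/5$ and double it otherwise, then reset both counters.
5. Add the mutant $(y,\sigma,g,b)$.
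6. Remove a worst individual, breaking ties uniformly.

Lines 3 and 4 update the parent itself, so that μ = 1 gives the (1+1) ES, as in [9].

We regard a step as replacing $X$ by two *successors*, the updated parent and the mutant. Individuals then never change, and they form binary trees rooted at the initial individuals. The strength is adapted exactly at the depths $n,2n,\dots$. Every individual counts as its own descendant.

Let $P_t$ be the population after $t$ steps and $d_t$ its least distance from the optimum. Its *bandwidth* is its largest distance divided by $d_t$. On SPHERE, neither the least nor the largest distance ever increases. The *normalized strength* of an individual is $s=\sigma n/|x|$, and σ is *optimal up to a constant factor* if $s=\Theta(1)$.

*With overwhelming probability (w.o.p.)* means with probability $1-e^{-\Omega(n)}$, which is stronger than the meaning in [9]. Throughout, $Z$ is a standard normal variable, Φ is its distribution function, and $z^+=\max\{z,0\}$.

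## 3 Preliminaries

We use Ville's maximal inequality: a nonnegative supermartingale starting at $M>0$ ever reaches $LM$ with probability at most $1/L$.

The first lemma is the classical normal approximation for one mutation [2]. Its proof is similar to that of [1, Lemma 2]. Put $D=(|x|-|y|)/\sigma$, and call $\sigma D^+$ the *gain* of the mutation.

**Lemma 1.** *Let $H$ be continuous except possibly at $0$, with $0\le H(z)\le C(1+e^{2z})$ for a constant $C$. Then, as $n\to\infty$, uniformly for bounded $s$,*
$$\mathsf E[H(D)]=\mathsf E[H(Z-s/2)]+o(1).$$
*In particular, a mutation on SPHERE is good with probability $\Phi(-s/2)+o(1)$.*

**Proof.** Take $Z=-\langle m,x\rangle/|x|$. Since $|y|\ge\langle y,x\rangle/|x|=|x|-\sigma Z$, we have $D\le Z$. Expanding $|y|^2$ gives
$$D=\Big(Z-\frac s2\cdot\frac{|m|^2}{n}\Big)\frac{2|x|}{|x|+|y|}.$$
By compactness, it suffices to consider sequences along which $s$ converges to some $s_\infty$. In probability, $|m|^2/n\to1$, and hence $|y-x|/|x|=s|m|/n\to0$. So $D$ converges in distribution to $Z-s_\infty/2$. The bound $C(1+e^{2Z})$ gives uniform integrability, and both expectations tend to $\mathsf E[H(Z-s_\infty/2)]$. □

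In the next two lemmas, $u$ is a fixed time, probabilities are conditional on the run up to time $u$, and $T$ is a stopping time. The first of them, a standard exponential drift estimate (cf. [6]), says that a family makes progress for as long as it survives.

**Lemma 2.** *Consider SPHERE. Let $A,\eta,\varepsilon>0$ be constants, $v\ge0$, and $\emptyset\ne F\subseteq P_u$. Suppose that for $u\le t<T$ every descendant of $F$ in $P_t$ has $\sigma\le A$ and expected gain at least $v+\eta$. Then w.o.p.*
$$d_t\le \min_{X\in F}|x|-v(t-u)/\mu+\varepsilon n$$
*for all $t\in[u,T]$ such that $P_t$ contains a descendant of $F$.*

**Proof.** Let $\ell_t\ge d_t$ be the least distance of any descendant of $F$ created by time $t$. Only worst individuals are removed, so as long as any descendant survives, one at distance $\ell_t$ does. It is picked with probability $1/\mu$, and then $\ell_t$ decreases by its gain $G$. No other choice increases $\ell_t$.

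From $D\le Z$ we get $\mathsf E[G^2]\le A^2$. For $\lambda=\eta/A^2$, therefore,
$$\mathsf E[e^{-\lambda G}]\le1-\lambda(v+\eta)+\lambda^2A^2=1-\lambda v.$$
Thus $\exp(\lambda(\ell_t+vt/\mu))$ is a supermartingale when stopped at $T$ or at the extinction of the family. Apply Ville's inequality with $L=e^{\lambda\varepsilon n}$. □

The last lemma is our main tool, and it holds for every $f$.

**Lemma 3.** *Give each member of $P_u$, and each later individual at its creation, a weight $w\ge0$. Let $W>0$ be the total weight of $P_u$, and let $c\ge0$. Suppose that in steps $u+1,\dots,T$, given the past and the chosen individual $X$, the two successors have expected total weight at most $(1+c)w(X)$. Then, with probability at least $1-1/L$, for all $t\in(u,T]$, every individual present before the removal in step $t$ has weight less than*
$$L\,W e^{c(t-u)/\mu}.$$

**Proof.** Let $W_u=W$, and let $W_t$ be the total weight just before the removal in step $t$. The population $P_t$ weighs at most $W_t$, and each of its members is picked with probability $1/\mu$. Hence $\mathsf E[W_{t+1}\mid\text{past}]\le(1+c/\mu)W_t$ for $t<T$. Apply Ville's inequality to $W_te^{-c(t-u)/\mu}$, stopped at $T$. □

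## 4 Lower Bound on the Runtime

The following theorem contains Theorem 2 of [9].

**Theorem 1.** *Let $n\ge3$. Run the (μ+1) ES on any function, from any population whose least distance from a point $x^*$ is $d_0>0$. For $0<\rho<1$, the probability of sampling a point within distance $\rho d_0$ of $x^*$ in the first $t$ steps is at most*
$$\mu\,e^{t/\mu}\rho^{\,n-2}.$$
*In particular, for $\mu=\mathrm{poly}(n)$, halving the distance takes $\Omega(\mu n)$ steps w.o.p. and in expectation.*

**Proof.** Use the weight $(d_0/|x-x^*|)^{n-2}$, so that $W\le\mu$. The updated parent keeps its weight, and by Lemma 4 below the expected weight of the mutant is no larger. So Lemma 3 applies with $c=1$. A point within distance $\rho d_0$ has weight at least $\rho^{2-n}$, which gives the bound. For $\rho=1/2$ and $t\le\mu n/2$, the bound is at most $4\mu(\sqrt e/2)^n=e^{-\Omega(n)}$. □

It remains to prove a classical property of the Newton potential, familiar from the transience of Brownian motion [11].

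**Lemma 4.** *For $n\ge3$ and $x\ne0$, we have $\mathsf E\big[|x+\sigma m|^{2-n}\big]\le|x|^{2-n}$.*

**Proof.** Let $\varphi_q(x)=(2\pi q)^{-n/2}e^{-|x|^2/(2q)}$ be the density of $N(0,qI)$. Rescaling $q$ by $|x|^2$ shows that $\int_0^\infty\varphi_q(x)\,dq=\gamma_n|x|^{2-n}$ with $0<\gamma_n<\infty$. Variances add under convolution, so $\mathsf E[\varphi_q(x+\sigma m)]=\varphi_{q+\sigma^2}(x)$. Integrating over $q$ yields
$$\gamma_n\,\mathsf E\big[|x+\sigma m|^{2-n}\big]=\int_{\sigma^2}^\infty\varphi_q(x)\,dq\le\gamma_n|x|^{2-n}.\qquad\square$$

## 5 Upper Bound on the Runtime and the Diversity

Taking $\varepsilon=0.18$ in the next theorem gives all four claims of Theorem 3 of [9]. As there, the initial bandwidth is arbitrary.

**Theorem 2.** *Run the (μ+1) ES on SPHERE with $1\le\mu=\mathrm{poly}(n)$, and suppose that every initial individual has $\sigma=\Theta(|x|/n)$. For all constants $K\ge1$ and $0<\varepsilon\le1$, w.o.p.*

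1. *the bandwidth of $P_{\mu n}$ is at most $1+\varepsilon$,*
2. *all strengths in $P_{\mu n}$ are optimal up to a constant factor,*
3. *the bandwidth of $P_t$ is at most $1+\varepsilon$ for all $t\in[\mu n,K\mu n]$,*
4. *the distance from the optimum is halved within $O(\mu n)$ steps.*

**Proof of claims 1–3.** For an individual with search point $x$, let $x_0$ be the search point of its initial ancestor. We apply Lemma 3 twice to the first $K\mu n$ steps, with $W=\mu$ and $L=e^n$.

- The weight $2^{\text{depth}}$ has $c=3$. So w.o.p. all depths are $O(n)$. Each line of descent then has $O(1)$ adaptations, and $\sigma=\Theta(|x_0|/n)$.
- The weight $(|x_0|/|x|)^{n-2}$ has $c=1$ by Lemma 4. So w.o.p. $|x_0|/|x|=O(1)$ for all individuals.

Since $|x_0|\ge d_0$, there is a constant $C$ such that w.o.p. all individuals in this period satisfy
$$s\le C,\qquad\text{and}\qquad s\ge1/C\ \text{ if }\ |x|\le d_0.\tag{1}$$
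By Lemma 1, for large $n$, a mutation with $s\le C$ is good with probability at least a constant $p>0$.

Next we bound the takeover time by multiplicative drift (cf. [5]). Define δ by $e^{2\delta}=1+\varepsilon$, let $h=\lceil\delta\mu n\rceil\le\mu n$, and fix $u\le K\mu n-h$. For $t\ge u$, let $k_t\ge1$ count the members of $P_t$ at distance at most $d_u$. This number never decreases. While it is less than μ, any good mutation of one of these members increases it.

Put $V_t=1/k_t$ as long as $k_t<\mu$ and no individual with $s>C$ has appeared, and $V_t=0$ afterwards. If $V_t>0$, then
$$\mathsf E[V_{t+1}\mid\text{past}]\le\frac1{k_t}-\frac{pk_t}{\mu}\cdot\frac1{k_t(k_t+1)}\le\Big(1-\frac p{2\mu}\Big)V_t.$$
Positive values of $V_t$ exceed $1/\mu$, so Markov's inequality gives $\mathsf P\{V_{u+h}>0\}\le\mu e^{-p\delta n/2}$. Together with (1), this shows that w.o.p. all of $P_{u+h}$ lies within distance $d_u$.

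On the other hand, Theorem 1, applied from time $u$ with $\rho=e^{-2\delta}$, shows that w.o.p. $d_{u+h}>d_u/(1+\varepsilon)$. A union bound over $u$ proves claims 1 and 3. Moreover, w.o.p. all of $P_{\mu n}$ lies within distance $d_0$, so (1) gives claim 2. □

For claim 4 we show that the strengths stay in a fixed interval until the distance is halved. A large strength is not doubled, because good mutations are too rare. A small strength is not halved, because a line of descent with so few good mutations would fall behind its best relative, which the small bandwidth forbids.

**Proof of claim 4.** Rescale points and strengths so that $d_0=n$. Unless the distance is already halved at time $\mu n$, the preceding proof with $K=1$ shows that w.o.p. every member of $P_{\mu n}$ satisfies $n/2<|x|\le n$ and $2a\le\sigma\le A/2$, for some constants $a,A>0$. Fix such an $A\ge16$. We remain free to decrease $a$.

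*One-step estimates.* Consider an individual with
$$n/2<|x|\le n,\qquad a\le\sigma\le A,\tag{2}$$
so that $\sigma\le s\le2\sigma$. Define
$$H(z)=(1+e^{1.8z})\cdot\begin{cases}2&\text{if }z<0,\\0.064&\text{if }z\ge0.\end{cases}$$
If the constant $a$ is small enough, the following hold for all large $n$.

- **(a)** If $\sigma>A/2$, the mutation is good with probability at most $4^{-6}$.
- **(b)** The expected gain is at least $0.397\min\{\sigma,2a\}$.
- **(c)** If $\sigma<2a$, then $\mathsf E[H(D)]\le1.71$.

All three follow from Lemma 1. For (a), use $\Phi(-4)<4^{-6}$.

For (b), the expected gain is at least $\sigma\,(\mathsf E[(Z-\sigma)^+]-o(1))$. If $\sigma\le0.001$, then $\mathsf E[(Z-\sigma)^+]\ge1/\sqrt{2\pi}-0.001>0.3979$. If $\sigma>0.001$, it suffices to take $a\le0.001\,\mathsf E[(Z-A)^+]$.

For (c), the identity $\mathsf E[e^{\theta Z};Z<0]=e^{\theta^2/2}\Phi(-\theta)$ and the bounds $e^{1.62}<5.06$ and $\Phi(-1.8)<0.036$ give
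$$\mathsf E[H(Z)]=1.032+e^{1.62}\big(0.064+1.936\,\Phi(-1.8)\big)<1.709.$$
Now use that $\mathsf E[H(Z-s/2)]$ is continuous in $s$ and that $s<4a$.

*The stopping time.* Set $K=1+\lceil2/a\rceil$ and $\varepsilon=a/2000$. Let $T$ be the first time $t\ge\mu n$ at which a member of $P_t$ violates (2), or $K\mu n$ if that is earlier. We show that w.o.p. $d_T\le n/2$. Since the largest distance never increases, it suffices to consider three cases: $P_T$ contains a strength above $A$, it contains a strength below $a$, or $T=K\mu n$.

In the first two cases, the offending individual $X\in P_T$ has just been adapted. Let $R=(r,\sigma_0,0,0)$ be its ancestor $n$ levels up. Then $\sigma_0\in(A/2,A]$ or $\sigma_0\in[a,2a)$, respectively. No strength on the path from $R$ to $X$ lies in $[2a,A/2]$, so $R$ entered the population at some time $u>\mu n$.

There are only polynomially many pairs $(u,R)$ with $u\le K\mu n$ and $R\in P_u$. By a union bound, we may fix one pair, condition only on the run up to time $u$, and show that w.o.p. $R$ has no such descendant $X$. For a descendant at most $n$ levels below $R$, let $g$ and $b$ count the good and bad mutations on the path from $R$, without the final reset. All other individuals will have weight zero.

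*Case 1: a strength above $A$.* Use the weight $w=4^{5g-b}$. By (a), the successors of an individual of weight $w$ have expected total weight at most
$$2\,(4^{-1}+4^5\cdot4^{-6})\,w=w.$$
By Lemma 3, w.o.p. all weights up to time $T$ are less than $4^{n/5}$. But a doubling requires $g\ge n/5$ and $b\le4n/5$, hence $w(X)\ge4^{n/5}$.

*Case 2: a strength below $a$.* Use the weight
$$w=2^b\cdot0.064^{\,g}\cdot\exp\!\big(1.8\,(|r|-|x|)/\sigma_0\big).$$
The successors of an individual of weight $w$ have total weight $wH(D)$ or zero. By (c), Lemma 3 applies with $c=0.71$. Writing $\tau=(T-u)/\mu$, w.o.p. every member of $P_T$ satisfies
$$w<\exp(0.002n+0.71\tau).\tag{3}$$

Before time $T$, every descendant of $R$ in the population has a strength $2^j\sigma_0\ge a$ with $j\in\mathbb Z$. Since $\sigma_0<2a$, this strength is at least $\sigma_0$. By (b), Lemma 2 applies to $F=\{R\}$ with $v=0.395\sigma_0$ and $\eta=0.002a$. Combined with claim 3, it shows that w.o.p. every descendant of $R$ in $P_T$ satisfies
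$$|x|\le d_T+\varepsilon n\le|r|-0.395\,\sigma_0\tau+2\varepsilon n.$$
A halving requires $g<n/5$ and $b>4n/5$, so $2^b\cdot0.064^{\,g}\ge1.024^{n/5}\ge e^{0.004n}$. It would follow that
$$\ln w(X)\ge0.004n+0.711\tau-3.6\,\varepsilon n/a=0.0022n+0.711\tau,$$
contradicting (3).

*Case 3: $T=K\mu n$.* By (b), Lemma 2 applies to $F=P_{\mu n}$ with $v=0.395a$ and $\eta=0.002a$. Hence w.o.p. $T=K\mu n$ implies
$$d_T\le n-0.395\,a(K-1)n+\varepsilon n\le(0.21+\varepsilon)n<n/2.\qquad\square$$

## 6 Discussion

The analysis of the 1/5-rule in [9] applies Chernoff bounds to the mutations along the ancestry of a current individual. Which ancestries survive depends on the outcomes of those same mutations, and this dependence is not addressed at that point of the argument. Lemma 3 bounds all lines of descent at once, so the proof above never conditions on survival.

The decimal constants serve a single comparison. For small σ, the best member of a family advances by at least about $\sigma/\sqrt{2\pi}\approx0.399\sigma$ per μ steps. A line with less than one fifth good mutations advances by at most $(0.71/1.8)\sigma<0.395\sigma$ per μ steps. This comparison uses the actual threshold 1/5, and we make no claim for larger thresholds. Theorem 1 does not depend on the adaptation rule or on the removal rule at all.

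## Conclusion

We have reproved the Θ(μn) runtime of the (μ+1) ES on SPHERE and its loss of diversity from one-step estimates, without relying on earlier runtime results. The proof also sharpens the statements slightly: the lower bound is explicit, the bandwidth is at most $1+\varepsilon$ for every constant $\varepsilon>0$, and the upper bound fails with probability only $e^{-\Omega(n)}$.
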